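\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ES}{\psi^{\mathrm{ESENSC}}}

\title{ESENSC: A Short Proof of the Axiomatization \\ via Three-Player Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hiraki, Ishihara, Kongo and Shino that five axioms characterize the attribution rule ESENSC whenever the number $n$ of features is not three. The proof rests on one formula: on the coalitions of size $0$, $1$, $n-1$ and $n$, every game equals a 2-additive game plus a multiple of the majority game of three players, and these three players can be chosen freely. Choosing them to avoid an inactive player shows that this player receives zero. Choosing them to include two active players determines the difference between their attributions. Efficiency does the rest. The formula replaces the three auxiliary constructions and the case analysis that follow the reduction to these coalitions in the original proof. It also identifies all rules that satisfy the axioms when $n=3$.
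\end{abstract}

\section{Introduction}

An additive feature attribution explains a prediction by dividing its departure from a baseline among the input features. SHAP \cite{lundberg} does this with the Shapley value \cite{shapley} of a game played by the $n$ features, and so depends on the worths of all $2^n$ coalitions. Hiraki, Ishihara, Kongo and Shino \cite{HIKS} introduced ESENSC, which reads only the \emph{boundary} coalitions, those of size $0$, $1$, $n-1$ or $n$. It modifies the average of the equal surplus and egalitarian nonseparable contribution solutions (see \cite{DF}) so that null players receive nothing. Their main theorem characterizes ESENSC for $n\neq3$ by five axioms, one of which limits the number of coalitions that a rule may read.

This paper gives a simpler proof of that theorem. The only earlier proof we know is the one in \cite[Appendices F and G]{HIKS}. It begins by showing that the axioms force a rule to depend on the boundary alone. It then builds three different auxiliary games. The first is a 2-additive interpolant for games with zero residual, whose pairwise dividends solve a system of $n$ linear equations. The second, defined in four cases, turns an inactive player into a null player. The third shifts the worths of large coalitions to remove the residual. The conclusion is reached in three cases, according to the residual and the number of active players.

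We replace these three games by the single formula \eqref{eq:formula}, which contains a freely chosen set $T$ of three players. The null player property applies to it when $T$ avoids an inactive player, and restricted differential marginality applies when $T$ contains two active players. No system of equations is solved, and all games are treated alike.

Several ingredients come from earlier work. The reduction to the boundary (Lemma \ref{lem:boundary}) is the argument of \cite{HIKS}, with its two mirror-image halves merged. From the same paper come the verification that ESENSC satisfies the axioms, the comparison with a 2-additive game, and the plan of determining zeros and differences before applying efficiency. That plan also underlies the characterizations of the Shapley value in \cite{brink,casajus}. It is classical that, on 2-additive games, the Shapley value is the mean of the first and last marginal contributions; see \cite{DP,MW} and the account of Uribarri and Matakos \cite{UM}, who also observe that threshold games can be invisible to rules that read only small and large coalitions. Our quadratic terms use the familiar device of signing the edges of a triangle to isolate one vertex. All the facts we need are proved below.

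The contributions are therefore the formula with its movable triple, the proof that results from it, and, as a by-product, a complete description of the case $n=3$. Sections \ref{sec:games} and \ref{sec:rule} fix the notation and define ESENSC. Section \ref{sec:axioms} states the theorem and two lemmas, and Section \ref{sec:conclusion} closes the paper. Appendices A and B contain the whole proof, and Appendix C treats three players.

\section{XAI--TU Games}\label{sec:games}

Let $N=\{1,\dots,n\}$ be the set of features, called players. A \emph{game} is any function $v:2^N\to\mathbb{R}$. In explainable AI (XAI), the worth $v(S)$ in this transferable-utility (TU) game is the expected prediction when the features in $S$ are held at their observed values, so $v(\emptyset)$ need not vanish. We abbreviate $\{i\}$ to $i$. Player $i$ is \emph{null} in $v$ if $v(S\cup i)=v(S)$ for all $S\subseteq N\setminus i$.

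It is convenient to write games as polynomials, as in \cite{owen}. Let $x_k$ be the game with $x_k(S)=1$ if $k\in S$ and $x_k(S)=0$ otherwise. The Harsanyi dividends \cite{harsanyi} of $v$ are the unique numbers $\lambda^v_U$ such that $v(S)=\sum_{U\subseteq S}\lambda^v_U$ for all $S$, that is,
\[
v=\sum_{U\subseteq N}\lambda^v_U\prod_{k\in U}x_k .
\]
A game is \emph{2-additive} \cite{grabisch} if $\lambda^v_U=0$ whenever $|U|\ge3$. Since $x_k^2=x_k$, every polynomial of degree at most two in $x_1,\dots,x_n$ is a 2-additive game.

A \emph{triple} is a three-element subset $T$ of $N$. Its \emph{majority game} $m_T$ has $m_T(S)=1$ if $|S\cap T|\ge2$ and $m_T(S)=0$ otherwise.

\section{The Solution Concept ESENSC}\label{sec:rule}

The first and last marginal contributions of player $i$, and their mean, are
\[
a_i(v)=v(i)-v(\emptyset),\qquad c_i(v)=v(N)-v(N\setminus i),\qquad b_i(v)=\frac{a_i(v)+c_i(v)}{2}.
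\]
We write $a(v)$, $c(v)$ and $b(v)$ for the corresponding vectors. The \emph{boundary} is the family
\[
\C=\{S\subseteq N : |S|\in\{0,1,n-1,n\}\}.
\]
Two games agree on $\C$ exactly when they have the same $v(\emptyset)$, $v(N)$, $a(v)$ and $c(v)$.

Player $i$ is \emph{active} (boundary-active in \cite{HIKS}) if $a_i(v)\ne0$ or $c_i(v)\ne0$, and \emph{inactive} otherwise. Let $\A(v)$ be the set of active players and $\V$ the set of games with $\A(v)\neq\emptyset$. An \emph{attribution rule} is any map $\psi:\V\to\mathbb{R}^N$. With the \emph{residual} $R(v)=v(N)-v(\emptyset)-\sum_{i\in N}b_i(v)$, ESENSC is the rule
\begin{equation}\label{eq:esensc}
\ES_i(v)=
\begin{cases}
b_i(v)+R(v)/|\A(v)| & \text{if } i\in\A(v),\\
0 & \text{if } i\notin\A(v).
\end{cases}
\end{equation}
Note that $b_i(v)=0$ in the second case.

If $v$ is 2-additive, then $a_i(v)=\lambda^v_i$ and $c_i(v)=\lambda^v_i+\sum_{j\ne i}\lambda^v_{\{i,j\}}$. Averaging these, and then summing over $i$, gives
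\begin{equation}\label{eq:two}
b_i(v)=\lambda^v_i+\frac12\sum_{j\neq i}\lambda^v_{\{i,j\}}
\qquad\text{and}\qquad R(v)=0 .
\end{equation}

\section{Axiomatization of ESENSC}\label{sec:axioms}

One of the axioms counts the coalitions that a rule reads, in the following sense.

\begin{defi}
A coalition $S$ is \emph{relevant} to $\psi$ if $\psi(v)\ne\psi(w)$ for some $v,w\in\V$ that differ only in the worth of $S$.
\end{defi}

\begin{theo}[Theorem 1 of \cite{HIKS}]\label{thm:main}
For $n\neq3$, ESENSC is the one and only attribution rule $\psi$ with the five properties below, in which $v$ and $w$ range over $\V$.
\begin{itemize}
\item \textbf{Efficiency.} $\sum_{i\in N}\psi_i(v)=v(N)-v(\emptyset)$.
\item \textbf{Null player property.} $\psi_i(v)=0$ whenever $i$ is null in $v$.
\item \textbf{Restricted differential marginality.} $\psi_i(v)-\psi_j(v)=\psi_i(w)-\psi_j(w)$ whenever $i,j\in\A(v)=\A(w)$ and
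\[
v(S\cup i)-v(S\cup j)=w(S\cup i)-w(S\cup j)\quad\text{for all } S\subseteq N\setminus\{i,j\}.
\]
\item \textbf{Pairwise interaction splitting.} $\psi_i(v)=\lambda^v_i+\frac12\sum_{j\ne i}\lambda^v_{\{i,j\}}$ for all $i$ whenever $v$ is 2-additive.
\item \textbf{Information parsimony.} At most $2n+2$ coalitions are relevant to $\psi$.
\end{itemize}
\end{theo}

The proof is in Appendix B. By \eqref{eq:two}, pairwise interaction splitting says that $\psi(v)=b(v)$ on 2-additive games, and we use it in this form. Uniqueness comes from two lemmas, proved in Appendix A. The first, due to \cite{HIKS}, allows us to change a game freely outside the boundary.

\begin{lemm}\label{lem:boundary}
Let $n\ge3$ and let $\psi$ satisfy the five axioms. If $u,v\in\V$ agree on $\C$, then $\psi(u)=\psi(v)$.
\end{lemm}

The second says what to change it to. It involves no axioms.

\begin{lemm}\label{lem:formula}
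Let $v$ be a game and $T$ a triple. For each $k\in N$, pick two distinct players $p,q\in T\setminus k$ and put $t_k=(x_k-x_p)(x_k-x_q)$. Define
\begin{equation}\label{eq:formula}
v_T=\underbrace{v(\emptyset)+\sum_{k\in\A(v)}\Bigl(b_k(v)\,x_k+\frac{a_k(v)-c_k(v)}{2}\,t_k\Bigr)}_{\textstyle w_T}\;+\;R(v)\,m_T .
\end{equation}
Then $w_T$ is 2-additive, $a(w_T)=a(v)$, $c(w_T)=c(v)$, and $v_T$ agrees with $v$ on $\C$.
\end{lemm}

Together the lemmas give $\psi(v)=\psi(v_T)$ for \emph{every} triple $T$. An inactive player outside $T$ does not appear in \eqref{eq:formula} and is thus null in $v_T$. Two active players inside $T$ are interchangeable in $m_T$, so their attributions differ by the same amount in $v_T$ as in the 2-additive game $w_T$. The hypothesis $n\ne3$ is needed only to find a triple that avoids a given player. For $n=3$, where \cite{HIKS} notes that uniqueness fails, Proposition \ref{prop:three} in Appendix C lists all rules that satisfy the axioms.

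\section{Conclusion}\label{sec:conclusion}

On the boundary, the residual of a game can be carried by the majority game of any three players. Once a rule is known to read only the boundary, the characterization of ESENSC follows from placing these three players in two ways. It would be interesting to know whether a similar formula yields axiomatizations of rules that read more layers of coalitions, such as those studied in \cite{UM}.

\section*{Appendix}

\subsection*{A. Proofs of Lemmas \ref{lem:boundary} and \ref{lem:formula}}

\textbf{Proof of Lemma \ref{lem:boundary}.}
Let $B$ be $\emptyset$ or $N$, and let $\delta$ be the game with worth $1$ at $B$ and $0$ elsewhere. In both $\delta$ and the game $S\mapsto|S|$, all players are active and worths depend only on coalition size. Pairwise interaction splitting gives every player $1$ in the latter game. By restricted differential marginality all players therefore receive the same amount in $\delta$, and by efficiency this amount is $\pm1/n$.

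Raising the worth of $B$ in $\delta$ to $2$ changes the total to be divided. Raising instead the worth of the symmetric difference $B\,\triangle\,\{i\}$ to $1$ makes $i$ null, which changes $\psi_i$ from $\pm1/n$ to $0$. Both new games lie in $\V$, since every player other than $i$ stays active. Hence $B$ and all the sets $B\,\triangle\,\{i\}$ are relevant. For the two choices of $B$ these are the $2n+2$ members of $\C$, so by information parsimony no other coalition is relevant.

Now pass from $u$ to $v$ by changing the worths outside $\C$ one at a time. No step alters the active set, so no step leaves $\V$ or alters $\psi$. \qed

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:formula}.}
The game $w_T$ is a polynomial of degree at most two, hence 2-additive. The game $t_k$ equals $1$ if $p$ and $q$ are both on the other side of the partition $\{S,N\setminus S\}$ from $k$, and $0$ otherwise. On $\C$ it is therefore $1$ at $\{k\}$ and $N\setminus k$, and $0$ elsewhere. The game $m_T$ is $0$ on coalitions of size at most $1$, and $1$ on those of size at least $n-1$. With $e_k$ the $k$th unit vector, we obtain
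\begin{center}
\begin{tabular}{ccccc}
\toprule
$g$ & $g(\emptyset)$ & $g(N)$ & $a(g)$ & $c(g)$\\
\midrule
$x_k$ & $0$ & $1$ & $e_k$ & $e_k$\\
$t_k$ & $0$ & $0$ & $e_k$ & $-e_k$\\
$m_T$ & $0$ & $1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The maps $a$ and $c$ are linear and vanish on constants. Since $b_k+\frac{a_k-c_k}{2}=a_k$ and $b_k-\frac{a_k-c_k}{2}=c_k$, and since $a_k(v)=c_k(v)=0$ for $k\notin\A(v)$, the last two columns give $a(v_T)=a(w_T)=a(v)$ and $c(v_T)=c(w_T)=c(v)$. The other two give $v_T(\emptyset)=v(\emptyset)$ and $v_T(N)=v(\emptyset)+\sum_k b_k(v)+R(v)=v(N)$. Thus $v_T$ and $v$ agree on $\C$. \qed

\subsection*{B. Proof of Theorem \ref{thm:main}}

We start with existence.

\begin{claim}\label{cl:if}
For every $n$, the rule $\ES$ has all five properties.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:if}.}
Summing \eqref{eq:esensc} over $i$ gives efficiency. A null player is inactive and so receives $0$. For distinct active players $i$ and $j$, the attributions differ by
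\begin{equation}\label{eq:diff}
b_i(v)-b_j(v)=\tfrac12\bigl[v(i)-v(j)\bigr]+\tfrac12\bigl[v(N\setminus j)-v(N\setminus i)\bigr].
\end{equation}
The brackets are $v(S\cup i)-v(S\cup j)$ for $S=\emptyset$ and for $S=N\setminus\{i,j\}$, which gives restricted differential marginality. Pairwise interaction splitting follows from \eqref{eq:two}. Finally, $\ES$ reads only $\C$, and $|\C|\le2n+2$. \qed

\medskip
For uniqueness, let $\psi$ satisfy the five axioms. If $n\le2$, all games are 2-additive, so pairwise interaction splitting leaves only one possible rule, and it is $\ES$ by Claim \ref{cl:if}. Let $n\ge3$ and fix $v\in\V$. For every triple $T$, Lemma \ref{lem:formula} gives $\A(v_T)=\A(w_T)=\A(v)$. In particular $v_T,w_T\in\V$, and Lemma \ref{lem:boundary} gives $\psi(v)=\psi(v_T)$.

\begin{claim}\label{cl:zero}
If $n\ge4$ and $i\notin\A(v)$, then $\psi_i(v)=0$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:zero}.}
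Take a triple $T$ that avoids $i$. Formula \eqref{eq:formula} involves only players in $\A(v)\cup T$, so $i$ is null in $v_T$. Hence $\psi_i(v)=\psi_i(v_T)=0$. \qed

\begin{claim}\label{cl:diff}
If $n\ge3$ and $i,j\in\A(v)$, then $\psi_i(v)-\psi_j(v)=b_i(v)-b_j(v)$.
\end{claim}

\noindent\textbf{Proof of Claim \ref{cl:diff}.}
Take a triple $T$ that contains $i$ and $j$. Then $m_T(S\cup i)=m_T(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, so restricted differential marginality applies to $v_T=w_T+R(v)m_T$ and $w_T$. As $w_T$ is 2-additive, $\psi(w_T)=b(w_T)=b(v)$. Therefore
\[
\psi_i(v)-\psi_j(v)=\psi_i(v_T)-\psi_j(v_T)=\psi_i(w_T)-\psi_j(w_T)=b_i(v)-b_j(v). \tag*{\qedsymbol}
\]

For $n\ge4$, Claims \ref{cl:zero} and \ref{cl:diff} say that $\psi_i(v)$ equals $0$ outside $\A(v)$ and $b_i(v)+\gamma$ on $\A(v)$, for a single number $\gamma$. Efficiency forces $\gamma=R(v)/|\A(v)|$, which is \eqref{eq:esensc}. This proves Theorem \ref{thm:main}. \qed

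\subsection*{C. The three-player case}

This appendix is not needed for Theorem \ref{thm:main}. It shows that, for $n=3$, the only freedom left by the axioms lies in the attributions of inactive players in games with nonzero residual.

\begin{prop}\label{prop:three}
Let $n=3$. A rule $\psi$ satisfies the five axioms if and only if it is efficient and, for every $v\in\V$,
\begin{itemize}
\item[(i)] $\psi_i(v)-b_i(v)$ is the same for all $i\in\A(v)$, and
\item[(ii)] $\psi(v)=b(v)$ if $R(v)=0$.
\end{itemize}
\end{prop}

\noindent\textbf{Proof.}
Here $\C=2^N$, so Lemma \ref{lem:formula} gives $v=w_N+R(v)m_N$. Since $m_N=x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3$, we have $\lambda^v_N=-2R(v)$. Thus $v$ is 2-additive exactly when $R(v)=0$, and (ii) is equivalent to pairwise interaction splitting. The five axioms also imply (i), by Claim \ref{cl:diff}.

Conversely, let $\psi$ be efficient and satisfy (i) and (ii). Restricted differential marginality follows from (i) and \eqref{eq:diff}. If $i$ is null in $v$, then $v$ does not depend on $x_i$, so $\lambda^v_N=0$, and (ii) gives $\psi_i(v)=b_i(v)=0$. Information parsimony holds because there are only $8=2n+2$ coalitions. \qed

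\end{document}
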